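# How Far Can Score Fusion Amplify a Rare Event?

Claude

*Autonomous unpublished manuscript*

## Abstract

ScoreFusion combines $k$ diffusion models by averaging their scores. We determine how much probability the resulting sampler can give to an event that every model finds rare. Let $m$ be the mixture of the models, and suppose that the geometric mean of their densities is at least $\theta$ times the arithmetic mean. The KL barycenter then gives an event $E$ probability at most $m(E)/\theta$. We prove that the sampler obeys the power law $m(E)^\theta$ instead, in every dimension and for all weights, and that this bound cannot be improved. A more general inequality needs no lower bound on the ratio of the means and is also sharp. For each fixed $k$ and equal weights, we find the exact worst case in terms of a hitting time of reflected Brownian motion. It separates two models from three: the optimal exponent is of order $\log^{-2}(1/\theta)$ for $k=2$ and of order $\theta^{(k-2)/(k-1)}$ for $k\ge3$. We also obtain the sampler's worst value of the barycenter objective and the sharp rate at which score errors pass through fusion.

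## 1 INTRODUCTION

This paper asks how much probability ScoreFusion (Liu et al., 2025) can give to an event that is rare under all of its auxiliary models.

The question matters for two reasons. Liu et al. propose fusion partly as a way to reach the tails of the auxiliary distributions, and their portrait experiment shows that it does so. On the other hand, a user who has checked that each model rarely produces some harmful output would like the check to survive fusion. The same concern applies to score errors, which training controls only where the auxiliaries put their mass.

For the KL barycenter the answer is immediate, since it multiplies mixture probabilities by at most a constant. Lemma 6 of Liu et al. identifies the sampler's output with this barycenter. However, averaging scores does not commute with adding noise, and the identification fails in general (Du et al., 2023; Chidambaram et al., 2024; Razafindralambo et al., 2026). Soiffer et al. (2026) compute the discrepancy of the deterministic sampler for Gaussians, and show experimentally that score errors can dominate it.

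For general distributions, the discrepancy is described by a path integral of the disagreement between the scores (Jaimungal and Pesenti, 2024; Skreta et al., 2025; see Jiang and Ma, 2026, for deterministic guidance). Dropping this integral gives an additive bound, which does not vanish as the event becomes rare. Kim et al. (2026) bound the integrand at each time, and note that their bounds need not be integrable up to zero noise. We know of no earlier sharp bound on rare events for this sampler.

Our proofs borrow from mathematical finance. The fused likelihood ratio is the wealth of a constant-weight portfolio, and the path integral is its excess growth (Fernholz, 2002). For bounded density ratios, the reverse Hölder inequality of Kazamaki (1994) would give a power law with an unspecified exponent. The sharp exponent $\theta$ is closely related to the Pareto tails of drawdown-constrained Azéma–Yor martingales (Carraro et al., 2012). For fixed $k$ we use a time-change comparison in the spirit of Pestien and Sudderth (1985) and Bäuerle and Bayraktar (2014).

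We make three contributions.

- We bound the fused probability of any event by its mixture probability and the law of a single scalar measure of agreement. We show that smooth densities on the line, with exact scores, come arbitrarily close to the bound.
- We solve the extremal problem for every number of equally weighted models, every level of agreement and every event probability.
- We identify when the fusion error is linear in the score error. For two models, the threshold is a density ratio of $e^\pi$.

Section 2 defines the sampler. Section 3 states the general inequality, Section 4 treats fixed $k$, and Section 5 discusses limitations. The proofs are in the Supplementary Materials.

## 2 PRELIMINARIES AND SETUP

### 2.1 Notations

A *family* consists of compactly supported probability measures $\mu_1,\dots,\mu_k$ on $\mathbb R^d$ and positive weights $\lambda_i$ that sum to one. We write $x_+=\max(x,0)$. Constants in $\lesssim$ and $\asymp$ depend only on $k$ and $\theta$, and $f\sim g$ means $f/g\to1$.

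### 2.2 Mixture, Barycenter and Agreement

Define
$$m=\sum_i\lambda_i\mu_i,\qquad r_i=\frac{d\mu_i}{dm},\qquad y=\prod_i r_i^{\lambda_i}\in[0,1].$$
We call $y$ the *agreement*. If the $\mu_i$ have densities $p_i$, then $y=\prod_i p_i^{\lambda_i}/\sum_i\lambda_ip_i$. Let $q$ be the nondecreasing quantile function of $y$ under $m$. Inequalities such as $y\ge\theta$ are meant $m$-almost everywhere.

When $Z=\int y\,dm$ is positive, the KL barycenter is $\mu_\lambda=y\,m/Z$. It minimizes $\sum_i\lambda_iD_{\rm KL}(\cdot\,\|\,\mu_i)$, with minimum value $\log(1/Z)$.

### 2.3 The Fused Sampler

Take the forward process $dX(s)=-X(s)\,ds+\sqrt2\,dW(s)$; other Ornstein–Uhlenbeck parameters differ by scaling. Put $t=(e^{2s}-1)^{-1}$ and $\xi_t=te^sX(s)$. In these standard coordinates (Montanari, 2023), the $i$-th backward process has the law $P_i$ of $(tX+B_t)_{t\ge0}$, where $X\sim\mu_i$ is independent of the Brownian motion $B$. It has unit diffusion coefficient and the bounded Lipschitz drift
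$$b_i(t,z)=\frac{\int x\,e^{x\cdot z-t|x|^2/2}\,\mu_i(dx)}{\int e^{x\cdot z-t|x|^2/2}\,\mu_i(dx)}.$$
The change of variables is linear, so averaging the scores amounts to averaging these drifts:
$$d\xi_t=\bar b(t,\xi_t)\,dt+dB_t,\qquad \xi_0=0,\qquad \bar b=\sum_i\lambda_ib_i. \tag{1}$$
Let $\hat P$ be the law of (1). The *fused output* $\hat\mu$ is the law of $X=\lim_{t\to\infty}\xi_t/t$ under $\hat P$, with a cemetery value if the limit does not exist. This is the sampling phase of ScoreFusion with exact scores, continuous time and an infinite noising horizon.

## 3 A POWER LAW FOR RARE EVENTS

Our first result holds for every family.

**Theorem 1.** *Let $E\subset\mathbb R^d$ be a Borel set and let $a=m(E)$. For every $\theta\in(0,1]$,*
$$\hat\mu(E)\le\exp\left(-\int_a^1\frac{q(s-a)}{s}\,ds\right)\le\Big(a+\int(1-y/\theta)_+\,dm\Big)^{\theta}. \tag{2}$$
*In particular, if $y\ge\theta$, then $\hat\mu(E)\le m(E)^\theta$.*

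The first inequality is the best possible bound in terms of $a$ and the law of the agreement.

**Theorem 2.** *Let $q$ be the quantile function of a finitely supported law on $(0,1)$, let $a\in(0,1)$, and let $\varepsilon>0$. For every large $k$, there are $k$ equally weighted, smooth, compactly supported densities on $\mathbb R$ and a set $E$ such that $y$ has quantile function $q$, $\mu_i(E)=a$ for every $i$, and*
$$\hat\mu(E)\ge\exp\left(-\int_a^1\frac{q(s-a)}s\,ds\right)-\varepsilon .$$

For example, take $q\equiv1/2$, so that the barycenter equals the mixture. An event can then have probability $10^{-6}$ under every auxiliary and under the barycenter, while its fused probability is arbitrarily close to $10^{-3}$. By Theorem 1, it cannot exceed $10^{-3}$.

**Remark 1.** The proof of Theorem 1 takes place on path space and does not need exact scores. It covers the discretized sampler with bounded learned scores, if $m$ and $y$ are computed from the path laws of the implemented auxiliaries. It also covers autoregressive models fused by averaging logits. See the end of Section B.1.

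## 4 EXACT RESULTS FOR A FIXED NUMBER OF MODELS

Theorem 2 uses many auxiliaries, whereas applications use few. We now fix $k\ge2$ and $\theta\in(0,1)$.

**Assumption 1.** The weights are $\lambda_i=1/k$, and $y\ge\theta$.

All suprema in this section range over families that satisfy Assumption 1, in any dimension. Set
$$\alpha=\frac1k,\qquad\beta=\frac12-\alpha,\qquad\kappa=\frac{\alpha(1-\alpha)}2,\qquad \rho(u)=\alpha e^{(1-\alpha)u}+(1-\alpha)e^{-\alpha u}.$$
Thus $1/\rho(u)$ is the agreement at a point where one density is $e^u$ times each of the others. Let $L>0$ solve $\rho(L)=1/\theta$. For $k=2$, the condition $y\ge\theta$ says that $e^{-L}\le d\mu_1/d\mu_2\le e^L$.

Let $U$ be a Brownian motion with drift $-\beta$, started and reflected at $0$. Let $\tau$ be its hitting time of $L$.

**Theorem 3.** *Define $\Psi(a)=\sup\{\hat\mu(E):m(E)\le a\}$. For every $T>0$,*
$$\Psi(a_T)=\mathbb P(\tau>T),\qquad\text{where }a_T=\theta^{-1}\,\mathbb E\big[e^{-\kappa\tau};\,\tau>T\big]. \tag{3}$$
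*Moreover,*
$$\sup\ \frac1k\sum_iD_{\rm KL}(\hat\mu\,\|\,\mu_i)=\kappa\,\mathbb E\tau=\begin{cases}L^2/8,&k=2,\\[2pt] \dfrac{k-1}{(k-2)^2}\big(e^{2\beta L}-1-2\beta L\big),&k\ge3.\end{cases} \tag{4}$$
*Both suprema are approached by smooth densities on $\mathbb R$.*

As $T$ increases, $a_T$ decreases continuously from $1$ to $0$, so (3) determines $\Psi$ on all of $(0,1)$.

**Corollary 1.** *Let $\omega^2\in(-\beta^2,\pi^2/(4L^2)]$ be the unique solution of $\omega\cot(\omega L)=\beta$, where $\omega$ may be imaginary. As $a\to0$, $\Psi(a)\sim Ca^\eta$ with $C=C(k,\theta)>0$ and*
$$\eta=\frac{\beta^2+\omega^2}{1/4+\omega^2}\ \ge\ \theta .$$
*For $k=2$, $\eta=\pi^2/(\pi^2+L^2)$. The limiting regimes are as follows.*

| Regime | Exponent $\eta$ | Worst objective (4) |
|---|---|---|
| $k=2$, $\theta\to0$ | $\sim\dfrac{\pi^2}{4\log^2(1/\theta)}$ | $\sim\frac12\log^2(1/\theta)$ |
| $k\ge3$, $\theta\to0$ | $\sim\dfrac{(k-2)^2}{k-1}\Big(\dfrac\theta k\Big)^{\frac{k-2}{k-1}}$ | $\sim1/\eta$ |
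| $k\to\infty$, $\theta$ fixed | $\to\theta$ | $\to1/\theta-1$ |

The barycenter's own objective is at most $\log(1/\theta)$. The sampler's worst objective is quadratic in this quantity for two models, and exponential in it for three or more.

The exponent $\eta$ also governs score errors. Suppose each $b_i$ is replaced by a bounded, progressively measurable drift $\tilde b_i$ that is accurate on its own task:
$$\mathbb E_{P_i}\int_0^\infty|\tilde b_i-b_i|^2\,dt\le\epsilon^2. \tag{5}$$
The left side is the time-integrated score error of the usual Girsanov bound. Let $\tilde\mu$ be the output of (1) with these drifts.

**Theorem 4.** *If $\eta\ne1/2$, then for $0<\epsilon\le1$,*
$$\sup\ \mathrm{TV}(\tilde\mu,\hat\mu)\asymp\epsilon^{\min(1,\,2\eta)},$$
*where the supremum also ranges over all drifts that satisfy (5).*

For two models, the linear rate therefore holds if $e^L<e^\pi\approx23.1$ and fails if $e^L>e^\pi$. It holds for every $k$ if $\theta>1/2$, and fails for all large $k$ if $\theta<1/2$.

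## 5 CONCLUSION

Score fusion can raise the probability of a rare event to a fractional power, and the agreement between the auxiliaries determines the worst power exactly.

Our extremal families have structure at many scales, so their scores are not uniformly Lipschitz. Better bounds may hold for a fixed Lipschitz constant. A pointwise lower bound on $y$ is a strong condition for image models, although (2) does not need one. We leave open the exact worst case for unequal weights at fixed $k$, and the same question for the probability flow ODE.

# Supplementary Materials

Section A recalls the likelihood ratio of the fused process. Sections B and C prove the results of Sections 3 and 4. For standard stochastic calculus we refer to Revuz and Yor (1999).

## A MORE ABOUT THE FUSED PROCESS

We work on $C([0,\infty);\mathbb R^d)$ with its right-continuous canonical filtration $(\mathcal F_t)$. Let $P=\sum_i\lambda_iP_i$. The drifts are bounded, so $P_i$, $P$ and $\hat P$ are equivalent on each $\mathcal F_t$. Define
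$$R^i_t=\frac{dP_i}{dP}\Big|_{\mathcal F_t},\qquad Y_t=\prod_i(R_t^i)^{\lambda_i},\qquad\Gamma_t=\frac12\int_0^t\sum_i\lambda_i|b_i-\bar b|^2\,ds.$$
The density of $P_i$ with respect to Wiener measure is $\exp(\int b_i\cdot d\xi-\frac12\int|b_i|^2ds)$. Taking the weighted geometric mean gives the known identity
$$W_t:=\frac{d\hat P}{dP}\Big|_{\mathcal F_t}=Y_te^{\Gamma_t}. \tag{6}$$

The conditional law of the path given $X$ is the same under every $P_i$. Hence $R_t^i=\mathbb E_P[r_i(X)\mid\mathcal F_t]$, and $Y_t\to y(X)$ $P$-almost surely. By concavity of the geometric mean and the AM–GM inequality,
$$\mathbb E_P[y(X)\mid\mathcal F_t]\le Y_t\le1. \tag{7}$$

The $P$-martingale $W$ has a finite limit $W_\infty$, which is the density of the absolutely continuous part of $\hat P$. Put $S=e^{\Gamma_\infty}\in[1,\infty]$. Then, $P$-almost surely, $W_\infty=y(X)S$ on $\{S<\infty\}$, and $y(X)=0$ on $\{S=\infty\}$.

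## B PROOF OF RESULTS IN SECTION 3

### B.1 Proof of Theorem 1

We prove the bound for any path event $F$ with $P(F)=a<1$; the case $a=1$ is trivial. The theorem is the case $F=\{X\in E\}$.

Rank the paths in $F^c$ by decreasing $S$, breaking ties with an independent uniform variable. This gives a variable $V$ with the following properties: $V=0$ on $F$; $V>a$ on $F^c$; $P(V\in ds)=ds$ on $(a,1)$; and $S=S^*(V)$ on $F^c$ for a nonincreasing function $S^*$. For $s\in[a,1]$, set
$$\tilde y(s)=\mathbb E_P[y(X)\mid V=s],\qquad H(s)=1-\mathbb E_P[W_\infty;\,V>s].$$
The function $H$ is nonnegative, nondecreasing and absolutely continuous. It satisfies $H(1)=1$ and $\hat P(F)\le H(a)$.

Suppose $x=S^*(s)$ is finite, and let $\sigma=\inf\{t:e^{\Gamma_t}>x\}$. By (6) and (7), $W$ is bounded by $x$ up to time $\sigma$, so $\mathbb E_PW_\sigma=1$. On $\{V>s\}$ we have $\sigma=\infty$. Therefore
$$H(s)=\mathbb E_P[W_\sigma;\,V\le s]\le sS^*(s).$$
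For almost every such $s$, it follows that
$$H'(s)=\tilde y(s)S^*(s)\ge\tilde y(s)H(s)/s.$$
Where $S^*=\infty$ we have $\tilde y=0$, so $H'\ge\tilde yH/s$ holds almost everywhere on $(a,1)$. Integrating gives
$$H(a)\le\exp\Big(-\int_a^1\frac{\tilde y(s)}s\,ds\Big). \tag{8}$$

Let $\delta=\int(1-y/\theta)_+dm$. Among events of probability $s-a$, the integral of $y$ is smallest on its lowest quantiles. Thus
$$\int_a^s\tilde y\ \ge\ \int_0^{s-a}q\ \ge\ \theta\,(s-a-\delta)_+ .$$
Since $1/s$ is positive and decreasing, integration by parts yields
$$\int_a^1\frac{\tilde y(s)}s\,ds\ \ge\ \int_a^1\frac{q(s-a)}s\,ds\ \ge\ \theta\log\frac1{a+\delta}.$$
Together with (8), this proves (2). ∎

Call a family *regular* if $y$ is bounded below by a positive constant. For such a family, (8) with $F=\emptyset$ gives $\mathbb E_PW_\infty=1$. Hence $\hat P=W_\infty P$, the measures $\hat P$ and $P$ are equivalent, and
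$$\hat\mu(C)=\int_C\mathbb E\exp\big(\Gamma_\infty[tx+B_t]\big)\,G(dx),\qquad G=y\,m. \tag{9}$$
Here the brackets indicate the path on which $\Gamma$ is evaluated.

For Remark 1, note that (6) holds for arbitrary bounded progressive drifts, with $Y_\infty$ in place of $y(X)$. A common initial law and a common linear drift can be absorbed into the reference measure. For logit averaging, (6) holds with $e^{\Gamma_n}=\prod_{j\le n}Z_j^{-1}$, where $Z_j\le1$ normalizes the geometric mean at step $j$. This product is known one step ahead, so the proof applies with $\sigma=\min\{n:e^{\Gamma_{n+1}}>x\}$.

### B.2 Basic Lemmas

All our lower bounds rest on the fact that fusion acts independently at well-separated scales.

**Lemma 1.** *Let $(\mu_i)$ be a family on a finite set $\mathcal X\subset\mathbb R$, with all masses positive. For each $x\in\mathcal X$, let $(\nu_i^x)$ be a regular family on $\mathbb R$ with the same weights. Let $\mu_i^\delta$ be the law of $X+\delta X'$, where $X\sim\mu_i$ and, given $X$, $X'\sim\nu_i^X$. Then, for every bounded Borel set $C$,*
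$$\lim_{\delta\to0}\hat\mu^\delta(x+\delta C)=\hat\mu(\{x\})\,\hat\nu^x(C).$$

*Proof.* Superscripts $\delta$ and $x$ mark the objects attached to $(\mu_i^\delta)$ and $(\nu_i^x)$. For small $\delta$ the clusters are disjoint. Then $(\mu_i^\delta)$ is regular and $G^\delta(x+\delta\,dz)=G(\{x\})\,G^x(dz)$.

Fix $z$ and $n>0$, and consider the path $\xi_t=t(x+\delta z)+B_t$. The process $B'_s=\delta(B_{n+s/\delta^2}-B_n)$ is a Brownian motion independent of $B|_{[0,n]}$. We may therefore hold both of these fixed as $\delta\to0$.

For $t\le n$, we have $b_i^\delta(t,\xi_t)\to b_i(t,tx+B_t)$.

For $t=n+s/\delta^2$ with $s>0$, we have $\delta^2t\to s$ and $\delta(\xi_t-tx)\to sz+B'_s$. The weight of a point $w$ in the formula for $b_i^\delta$ is proportional to
$$\exp\big((w-x)(\xi_t-tx)-t(w-x)^2/2\big).$$
Outside the cluster of $x$, this is at most $\exp(O(1/\delta)-cs/\delta^2)=o(\delta)$ for some $c>0$. At $w=x+\delta z'$, it converges uniformly in $z'$ to $\exp(z'(sz+B'_s)-sz'^2/2)$. Hence
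$$\big(b_i^\delta(t,\xi_t)-x\big)/\delta\to b_i^x(s,sz+B'_s).$$

Since $dt=ds/\delta^2$, Fatou's lemma gives
$$\liminf_{\delta\to0}\Gamma^\delta_\infty[\xi]\ge\Gamma_n[tx+B_t]+\Gamma^x_\infty[sz+B'_s].$$
The two terms on the right are independent. Insert this in (9), apply Fatou's lemma again, and let $n\to\infty$. We obtain
$$\liminf_{\delta\to0}\hat\mu^\delta(x+\delta C)\ge\hat\mu(\{x\})\,\hat\nu^x(C).$$
The same bound applies to the rest of this cluster and to the other clusters. The right sides sum to one, so each lower bound is a limit. ∎

**Trees.** Consider a finite rooted tree. At each internal node, give every model a strictly positive probability vector on the children. Place the children at distinct points of $\mathbb R$. The $k$ vectors then form a regular family, and we call its fused output the *fused transition* at that node.

Induction on the depth, using Lemma 1, turns the tree into a family on $\mathbb R$ with one disjoint cell for each leaf. The mass of a cell under $\mu_i$ is exactly the probability that model $i$ reaches the leaf. Its mass under $\hat\mu$ is arbitrarily close to the product of the fused transitions leading to the leaf. Within a cell, all models may use a point mass, or all may use the same smooth density.

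**Two moves.** Now take equal weights. A node has *level* $u\ge0$ if the $k$ probabilities of reaching it are proportional to a permutation of $(e^u,1,\dots,1)$. A leaf of level $u$ has agreement $1/\rho(u)$. The root has level $0$.

- A *fan* gives a node of level $0$ exactly $k$ children of level $h>0$. Model $i$ chooses child $j$ with probability $e^{h\mathbf 1\{i=j\}}/(e^h+k-1)$.
- A *split* gives a node of level $u$ two children of levels $u_-$ and $u_+$, where $0\le u_-<u<u_+$. The $k-1$ equal models go up with probability $w=(e^u-e^{u_-})/(e^{u_+}-e^{u_-})$. The distinguished model goes up with probability $we^{u_+-u}$ and down with probability $(1-w)e^{u_--u}$.

Define
$$\varpi(u)=\frac{e^u}{e^u+k-1},\qquad\phi(u)=\int_0^ue^{2\beta x}\,dx.$$

**Lemma 2.** *A split goes up with probability $\dfrac{f(u)-f(u_-)}{f(u_+)-f(u_-)}$, where $f=\varpi$ for the mixture and $f=\phi$ for the fused transition.*

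*Proof.* Under the mixture, $\varpi(u)$ is the posterior probability of the distinguished model. It is a martingale, which gives the first claim.

For the second claim, run (1) on the two-point family at the node. Let model 1 be the distinguished one, and set $\Delta=b_1-b_2$ and $u_t=u+\log(R_t^1/R_t^2)$. Under $\hat P$,
$$du_t=\Delta\,dB_t+\Delta\big(\bar b-\tfrac12(b_1+b_2)\big)dt=\Delta\,dB_t-\beta\Delta^2\,dt.$$
The process $u_t$ stays in $[u_-,u_+]$. Under $P$, and hence under $\hat P$, it converges to the level of the selected child. Since $\phi''=2\beta\phi'$, the process $\phi(u_t)$ is a bounded martingale. Equating its initial and terminal means proves the claim. ∎

### B.3 Proof of Theorem 2

Choose $1=s_0>\dots>s_n=a$ so that $q(s-a)$ equals a constant $\theta_j$ on each interval $(s_j,s_{j-1})$. Put $c_j=1-s_j/s_{j-1}$. Define $L_j>0$ and $h_j\in(0,L_j)$ by
$$\rho(L_j)=1/\theta_j,\qquad\varpi(h_j)-\alpha=c_j\big(\varpi(L_j)-\alpha\big).$$

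We build a tree in $n$ rounds. In round $j$, fan each surviving node to level $h_j$, and split each child to levels $0$ and $L_j$. The nodes of level $L_j$ become leaves, and those of level $0$ survive. By Lemma 2, the leaves of round $j$ have total mixture mass $s_{j-1}-s_j$. Their agreement is $\theta_j$.

The final survivors have level $0$, so their total mass is $a$ under every model. Subdivide them with probabilities common to all models, and then apply fans, so that the resulting leaves carry the agreement values $q(s)$ for $1-a<s<1$. Let $E$ be the union of their cells. Then $\mu_i(E)=a$, and $y$ has quantile function $q$.

Now let $k\to\infty$. Since $\rho(\log(kx))\to1+x$ for fixed $x>0$, we have $e^{L_j}/k\to1/\theta_j-1$. Hence $\varpi(L_j)\to1-\theta_j$ and $\varpi(h_j)\to c_j(1-\theta_j)$. At both levels, $\phi\sim k\varpi/(1-\varpi)$. By Lemma 2, the fused probability of stopping in round $j$, given survival so far, is
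$$\frac{\phi(h_j)}{\phi(L_j)}\longrightarrow\frac{\theta_jc_j}{1-c_j(1-\theta_j)}.$$
So the fused probability of surviving all rounds tends to $\prod_j\big(1-\theta_jc_j+O(c_j^2)\big)$. As the partition is refined, this product tends to $\exp(-\int_a^1q(s-a)\,ds/s)$. Choose the partition first, then $k$, and finally realize the tree by smooth densities. ∎

## C PROOF OF RESULTS IN SECTION 4

### C.1 Basic Lemmas

Write $\ell=\log(1/\theta)$ and $\psi=\log\rho$. Direct computation gives
$$\psi'=\varpi-\alpha,\qquad\psi''=\varpi(1-\varpi),\qquad\tfrac12\rho''-\beta\rho'=\kappa\rho,\qquad\rho'(0)=0. \tag{10}$$
Define $v$ on $[0,\infty)$ by $v(\psi(u))=\psi'(u)^2/\kappa$ for $u\ge0$, and set $v=0$ on $(-\infty,0)$. Since $v'(\psi(u))=2\psi''(u)/\kappa$, the function $v$ is nondecreasing and Lipschitz. It is positive on $(0,\infty)$.

The next lemma is a form of Rodin's (2017) inequality. We include a proof.

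**Lemma 3.** *If $r_1,\dots,r_k>0$ have mean one, then $\frac2k\sum_i(r_i-1)^2\le v\big(-\frac1k\sum_i\log r_i\big)$.*

*Proof.* Put $r_+=e^{(1-\alpha)u}/\rho(u)$ and $r_-=e^{-\alpha u}/\rho(u)$. The vector $(r_+,r_-,\dots,r_-)$ has mean one, mean logarithm $-\psi(u)$, and variance $v(\psi(u))/2$. This variance increases from $0$ to $k-1$ with $u$. We may assume that the variance $s^2$ of $r$ is positive. Since $s^2<k-1$, we can choose $u>0$ so that the two variances agree. Cauchy–Schwarz gives $r_i\le1+s\sqrt{k-1}=r_+$ for all $i$.

Let $Q$ be the quadratic that is tangent to $\log$ at $r_-$ and equal to it at $r_+$. Since $\log'''>0$, the Hermite remainder formula gives $\log\le Q$ on $(0,r_+]$. The two vectors have the same first two moments, so
$$\frac1k\sum_i\log r_i\le\frac1k\sum_iQ(r_i)=-\psi(u).$$
The claim follows because $v$ is nondecreasing. ∎

For a continuous path $N$ with $N(0)=0$ and for $\varepsilon>0$, let $g_\varepsilon$ solve the Lipschitz equation
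$$g_\varepsilon'(s)=\frac1{v\big(g_\varepsilon(s)-N(s)\big)+\varepsilon},\qquad g_\varepsilon(0)=0.$$
Define $g=\sup_{j\ge1}g_{1/j}$ and
$$\zeta[N]=\inf\{s:g(s)-N(s)>\ell\}.$$
Each $g_\varepsilon$ is continuous and adapted to $N$. Hence $\zeta$ is a stopping time of the right-continuous filtration of $N$.

**Lemma 4.** *Let $A$ and $\Gamma$ be nondecreasing, locally absolutely continuous functions that start at $0$, and put $D_t=\Gamma_t-N(A_t)$. If $\dot A\le v(D)\dot\Gamma$ almost everywhere, then $g(A_t)\le\Gamma_t$ for all $t$. If $\dot A=v(D)\dot\Gamma$ and $D>0$ almost everywhere, then $g(A_t)=\Gamma_t$ for all $t$.*

*Proof.* The difference $\Delta_t=\Gamma_t-g_\varepsilon(A_t)$ starts at zero and satisfies
$$\dot\Delta=\dot\Gamma-\frac{\dot A}{v(D-\Delta)+\varepsilon}.$$
The right side is nonnegative wherever $\Delta\le0$. Hence $\Delta\ge0$, which proves the first claim. Under the second hypothesis, $\Delta\ge0$ implies $\dot\Delta\le\varepsilon\dot\Gamma/(v(D)+\varepsilon)$. Dominated convergence then gives $\Delta_t\to0$ as $\varepsilon\to0$. ∎

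### C.2 Proof of Theorem 3

For $z>0$, let $f_z$ solve $\frac12f''-\beta f'=zf$ with $f(0)=1$ and $f'(0)=0$. Optional stopping gives $\mathbb Ee^{-z\tau}=1/f_z(L)$. By (10), $f_\kappa=\rho$, so $\mathbb Ee^{-\kappa\tau}=\theta$. The law of $\tau$ is continuous with full support. Thus $T\mapsto a_T$ is a decreasing bijection from $(0,\infty)$ to $(0,1)$.

Similarly, $\mathbb E\tau=f(L)$, where $\frac12f''-\beta f'=1$ and $f(0)=f'(0)=0$. This gives the explicit values of $\kappa\,\mathbb E\tau$ in (4).

**Upper bounds.** The idea is to write $\log W_\infty$ as a stopped Brownian motion with drift, and to show that the stopping rule given by $U$ stops last.

Under $P$, the drift of $\xi$ is $b=\frac1k\sum_iR^ib_i$. Under $\hat P$, the process $1/W$ is therefore the stochastic exponential of $\int(b-\bar b)\cdot dB$. By the Dambis–Dubins–Schwarz theorem, on an enlarged space,
$$\log W_t=N(A_t),\qquad A_t=\int_0^t|b-\bar b|^2\,ds,$$
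where $N(s)-s/2$ is a standard Brownian motion. Moreover, $A_\infty$ is a stopping time of the time-changed filtration.

By (6) and (7), the process $D_t=\Gamma_t-N(A_t)=-\log Y_t$ lies in $[0,\ell]$. We have $b-\bar b=\frac1k\sum_i(R^i-1)(b_i-\bar b)$, so Cauchy–Schwarz and Lemma 3 give
$$\dot A_t\le\frac2k\sum_i(R^i_t-1)^2\;\dot\Gamma_t\le v(D_t)\,\dot\Gamma_t.$$
By Lemma 4, $g(A_t)-N(A_t)\le D_t\le\ell$ for all $t$. Since $A$ is continuous,
$$A_\infty\le\zeta[N]. \tag{11}$$

We next identify the law of $N(\zeta)$. By (10) and Itô's formula, $\rho(U_t)e^{-\kappa t}$ is a stochastic exponential with clock $A_t^*=\int_0^t\psi'(U_s)^2ds$. Hence
$$\kappa t-\psi(U_t)=N^*(A_t^*)$$
for a process $N^*$ with the same law as $N$. Take $\Gamma^*_t=\kappa t$ and $D^*=\psi(U)$. Then $\dot A^*=v(D^*)\dot\Gamma^*$, and $D^*>0$ almost everywhere. Lemma 4, applied to $N^*$, gives $g(A_t^*)-N^*(A_t^*)=\psi(U_t)$. The clock $A^*$ is strictly increasing, and $U$ exceeds $L$ immediately after hitting it. Therefore $\zeta[N^*]=A^*_\tau\le\tau$. We conclude that
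$$\mathbb E\zeta<\infty,\qquad N(\zeta)\overset{d}{=}\kappa\tau-\ell. \tag{12}$$

Let $c=\theta e^{\kappa T}$. The process $(1-ce^{-N})_+$ is a bounded submartingale. By (11), (12) and optional stopping, every path event $F$ satisfies
$$\hat P(F)-cP(F)\le\mathbb E\big(1-ce^{-N(A_\infty)}\big)_+\le\mathbb E\big(1-e^{\kappa(T-\tau)}\big)_+=\mathbb P(\tau>T)-ca_T. \tag{13}$$
This proves the upper bound in (3).

For (4), we use data processing, then (6), and then Wald's identity with (11) and (12):
$$\frac1k\sum_iD_{\rm KL}(\hat\mu\|\mu_i)\le\frac1k\sum_iD_{\rm KL}(\hat P\|P_i)=\mathbb E_{\hat P}\Gamma_\infty\le\ell+\mathbb EN(A_\infty)\le\ell+\mathbb EN(\zeta)=\kappa\,\mathbb E\tau.$$

**Lower bounds.** Let $h=L/n$ for a large integer $n$. Grow a tree by fanning every node of level $0$ to level $h$, and splitting every node of level $u\in(0,L)$ to levels $u\pm h$. Stop at level $L$. Let $\tau_h$ be $h^2$ times the depth of the leaf that is reached.

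Under both the fused transitions and the mixture, the level is a Markov chain. From $0$ it moves to $h$. By Lemma 2, from $u\in(0,L)$ it moves up with probability $\frac12(1+h\gamma(u))+O(h^2)$. Here $\gamma=-\beta$ in the fused case, and $\gamma=\varpi-\frac12=-\beta+\rho'/\rho$ for the mixture.

Fix $z>0$, and let $f\ge1$ solve $\frac12f''+\gamma f'=zf$ with $f(0)=1$ and $f'(0)=0$. By Taylor expansion, one step multiplies the conditional expectation of $f$ by $\exp((z+O(h))h^2)$. This holds uniformly over all states below $L$, including $0$. Optional stopping gives, for some constant $C$,
$$\mathbb Ee^{-(z+Ch)\tau_h}\le1/f(L)\le\mathbb Ee^{-(z-Ch)\tau_h}.$$
The outer terms differ by $O(h)$, so $\mathbb Ee^{-z\tau_h}\to1/f(L)$.

In the fused case $f=f_z$. For the mixture $f=f_{z+\kappa}/\rho$, so that $1/f(L)=\theta^{-1}\mathbb Ee^{-(z+\kappa)\tau}$. The two laws of $\tau_h$ therefore converge weakly to
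$$\mathbb P(\tau\in dt)\qquad\text{and}\qquad\theta^{-1}e^{-\kappa t}\,\mathbb P(\tau\in dt), \tag{14}$$
respectively.

Truncate the tree at depth $\lceil h^{-3}\rceil$. Realize it on $\mathbb R$ as in Section B.2, with error at most $h$ in total variation for the fused law of the leaf. Neither step changes the limits (14). All leaves have level at most $L$, so Assumption 1 holds.

For $T'>T$, the event $E=\{\tau_h>T'\}$ satisfies $m(E)\to a_{T'}<a_T$ and $\hat\mu(E)\to\mathbb P(\tau>T')$. Letting $T'\downarrow T$ proves (3).

Finally,
$$\frac1k\sum_iD_{\rm KL}(\hat\mu\|\mu_i)=D_{\rm KL}(\hat\mu\|m)+\int\log(1/y)\,d\hat\mu.$$
The integral tends to $\ell$, because $\hat\mu(y=\theta)\to1$. By data processing and weak lower semicontinuity, the lower limit of $D_{\rm KL}(\hat\mu\|m)$ is at least the divergence between the two laws in (14). That divergence is $\kappa\,\mathbb E\tau-\ell$, which proves (4). ∎

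### C.3 Proof of Corollary 1

Consider the operator $-\frac12f''+\beta f'$ with $f'(0)=f(L)=0$. Its positive eigenfunction is $e^{\beta u}\sin(\omega(L-u))/\omega$, read by continuity at $\omega=0$. The eigenvalue is $\Lambda=(\beta^2+\omega^2)/2$. The Sturm–Liouville expansion gives $\mathbb P(\tau>T)\sim C_1e^{-\Lambda T}$ with $C_1>0$. Integration by parts then gives $a_T\sim C_2e^{-(\Lambda+\kappa)T}$ with $C_2>0$.

By (3), $\Psi(a)\sim Ca^\eta$ with $\eta=\Lambda/(\Lambda+\kappa)$. This is the stated formula, because $\beta^2+2\kappa=1/4$. Theorem 1 forces $\eta\ge\theta$.

If $k=2$, then $\beta=0$, $\omega=\pi/(2L)$ and $\cosh(L/2)=1/\theta$. This gives the closed form and the first row of the table.

If $\beta L>1$, then $\omega=iw$, where $w>0$ solves $w=\beta\tanh(wL)$. As $\beta L\to\infty$, we have $(\beta-w)L\to0$, and so
$$\Lambda=\frac{\beta^2}{2\cosh^2(wL)}\sim2\beta^2e^{-2\beta L}.$$
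For fixed $k\ge3$ and $\theta\to0$, we have $e^{-L}\sim(\theta/k)^{k/(k-1)}$. For fixed $\theta$ and $k\to\infty$, we have $e^L\sim k(1/\theta-1)$. Substituting these in $\eta$ and in (4) gives the other two rows. ∎

### C.4 Proof of Theorem 4

**Upper bound.** Let
$$J_t=\int_0^t\Big|\frac1k\sum_i(\tilde b_i-b_i)\Big|^2ds.$$
Since $\prod_jr_j\ge\theta^k$ and $r_j\le k$, we have $r_i\ge\theta^kk^{1-k}$ for each $i$. Thus (5) implies $\mathbb E_PJ_\infty\lesssim\epsilon^2$.

By (13) and Corollary 1, $\hat P(F)\lesssim P(F)^\eta$ for every path event $F$. Markov's inequality now gives
$$\mathbb E_{\hat P}\min\big(1,\sqrt{J_\infty}\big)\lesssim\int_0^1\min\big(1,(\epsilon/x)^{2\eta}\big)\,dx\lesssim\epsilon^{\min(1,2\eta)}. \tag{15}$$

Let $\tilde P$ be the fused path law with the estimated drifts, and let $K_t$ be its density with respect to $\hat P$ on $\mathcal F_t$. Let $\sigma$ be the first time that $|K_t-1|\ge1/2$ or $J_t\ge1$. Then
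$$\mathrm{TV}(\tilde\mu,\hat\mu)\le\mathbb E_{\hat P}(1-K_\infty)_+\le2\,\mathbb E_{\hat P}|K_\sigma-1|+\hat P(J_\infty\ge1).$$
We have $\langle K\rangle_\sigma\le\frac94\min(1,J_\infty)$. By the Burkholder–Davis–Gundy inequality, the right side is at most a constant times the left side of (15).

**Lower bound.** If $\tilde b_i$ is the exact drift of another compactly supported law $\mu_i'$, then Girsanov's theorem shows that the left side of (5) equals $2D_{\rm KL}(\mu_i\|\mu_i')$.

First let all the $\mu_i$ be Bernoulli$(1/2)$, and let all the $\mu_i'$ be Bernoulli$(1/2+\epsilon/4)$. Then (5) holds and $\mathrm{TV}(\tilde\mu,\hat\mu)=\epsilon/4$.

Next, use the trees of Section C.2 with point masses at the leaves. They give a finitely supported family and a set $E$ with $m(E)\le\epsilon^2/k$ and fused probability $p\gtrsim\epsilon^{2\eta}$. Replace each atom of $E$ by two atoms at distance $\delta$. Divide its mass in proportions $(1/2,1/2)$ to define $\mu_i$, and in proportions $(3/4,1/4)$ to define $\mu_i'$.

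The agreement is unchanged, so Assumption 1 holds. Condition (5) holds because
$$2D_{\rm KL}(\mu_i\|\mu_i')\le k\,m(E)\log(4/3)\le\epsilon^2.$$
By Lemma 1, $\mathrm{TV}(\tilde\mu,\hat\mu)\to p/4\gtrsim\epsilon^{2\eta}$ as $\delta\to0$. The two examples together give the lower bound. ∎
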